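# Bag-of-Nodes Networks Are Stably Universal at Near-Optimal Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bag-of-Nodes (BoN) network applies one map to every node, sums the results, and decodes the sum. Given eigenvalue-weighted eigenvectors as input, it is known to approximate every continuous invariant graph function. That theorem controls neither the width of the sum nor the sensitivity of the decoder, and on general multisets sum pooling is never stably invertible. We show that on spectral encodings it is stably invertible, with constants independent of the size of the graph.

For graphs with $n$ nodes and $d$ bounded features, one fixed node map of width $\lceil(1+\delta)\,n(n+d+1)\rceil$ represents every $L$-Lipschitz invariant function exactly, for every choice of eigenbasis, with an $O_\delta(L)$-Lipschitz decoder. No eigengap is needed. We assume a conditioning property that every bounded family of graphs has after a shift of the spectrum. The node map can then be a cubic polynomial or a shallow ReLU network of polynomial size. The width is optimal up to a factor $2(1+\delta)+o(1)$. For arbitrary encodings of corank at most $r$, we show that the least degree of a universal polynomial node map is exactly $\min(n,r+3)$.

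## 1 Introduction

Message passing networks are limited by the Weisfeiler–Leman test. The paper *Universal Graph Neural Networks without Message Passing* (Anonymous), which we call the UBoN paper, shows that a simpler model escapes this limit. It factors the graph matrix as $\hat A=U\Lambda U^{\top}$ and appends the rows of $U\Lambda^{1/2}$, the eigenvalue-aware spectral embedding (EASE), to the node features. Its Theorem 1 states that every continuous invariant function on a compact set of graphs is approximated within any $\varepsilon>0$ by some BoN network on these rows.

The theorem is qualitative. The node map and its width may depend on the target and on $\varepsilon$, and the decoder may amplify errors in the pooled vector arbitrarily. General results on multisets bound the width, but they cannot give stability: on all multisets, sum pooling is never bi-Lipschitz, and with ReLU node maps it is not even injective (Amir et al., 2023). Can a BoN network be universal, narrow and stable at once?

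We show that it can. The rows of EASE are a special multiset, because their Gram matrix is $\hat A$. A linear change of variables determined by the second moment makes them orthonormal. The third moment then determines them with a dimension-free Lipschitz constant. We compress these moments to about the size of the input and keep a dimension-free constant. Our contributions are the following.

- **Stable and exact universality (Theorem 1).** Put $p=n(n+d+1)$. For every width $m>p$, one node map makes sum pooling bi-Lipschitz on well-conditioned encodings, with distortion $C^{m/(m-p)}$. The constant $C$ does not depend on $n$ or $d$.
- **The exact degree for singular matrices (Theorem 2).** Without any conditioning assumption, degree $\min(n,r+3)$ is necessary and sufficient at corank at most $r$.
- **A lower bound on the width (Theorem 3).** Even approximate universality, with a node map that depends on the target, needs width $(n-1)d+\binom n2$.

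## 2 Related work

**Spectral encodings.** The universality theorem for EASE also appears in Ma et al. (2023). Lim et al. (2023) and Huang et al. (2024) build sign and basis invariance into the architecture. Hordan et al. (2026) obtain universality on graphs with a simple spectrum through a discontinuous canonicalization. We keep the plain BoN architecture and allow arbitrary multiplicities.

**Width of sum pooling.** BoN is the Deep Sets model of Zaheer et al. (2017). Width $2n(n+d)+1$ suffices for $n$ vectors in $\mathbb R^{n+d}$, and twice the intrinsic dimension plus one suffices on smaller domains (Dym & Gortler, 2022; Amir et al., 2023). Syed et al. (2026) prove lower bounds for multisets, and our Theorem 3 adapts their argument. Siegel et al. (2026) give approximation rates.

**Stability of pooling.** Sorting gives bi-Lipschitz embeddings of all multisets (Balan et al., 2022), with distortion at least of order $\sqrt n$ (Dym et al., 2025). In dimension at least three, no Hilbert embedding of all multisets has distortion bounded in $n$ (Cahill et al., 2024). Hong et al. (2026) construct Lipschitz decoders for a metric defined from the node map. The closest result to ours is that of Reshef & Dym (2025): piecewise linear sum pooling can be bi-Lipschitz on compact families without repeated points. They use one block of coordinates for each cell of a grid. On well-conditioned EASE inputs, the bounds for sum pooling compare as follows.

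| Result | Width | Decoder for a 1-Lipschitz target |
|---|---|---|
| UBoN paper; Ma et al. | no bound | approximate, no bound |
| Dym & Gortler; Amir et al. | $2nd+n^2+n+1$ | continuous |
| Reshef & Dym | exponential in $n+d$ | Lipschitz, constant not quantified |
| Theorem 1, $m=p+1$ | $nd+n^2+n+1$ | $C^{p+1}$-Lipschitz |
| Theorem 1, $m=\lceil(1+\delta)p\rceil$ | $\lceil(1+\delta)(nd+n^2+n)\rceil$ | $C^{1+1/\delta}$-Lipschitz |

**Moments and random projections.** That third moments determine linearly independent vectors is classical (Kruskal, 1977), as is whitening by the second moment (see Anandkumar et al., 2014). Auddy & Yuan (2020) prove gap-free bounds for the individual components of nearly orthogonal tensors. Our matching step follows Hoffman & Wielandt (1953) and its extension to commuting tuples by Bhatia & Bhattacharyya (1993). Projecting a set to just above its covering dimension is a standard idea (Hunt & Kaloshin, 1999). Related covering and sketching bounds for tensors and varieties are due to Ibrahim et al. (2020) and Zhang & Kileel (2023). We cover normalized differences in a mixture of operator and Frobenius norms, which is what avoids any loss depending on $n$.

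## 3 Preliminaries

Let $n\ge2$ and $d\ge0$. A *graph* is a pair $[X,\hat A]$ with $X\in\mathbb R^{n\times d}$ and $\hat A\in\mathbb R^{n\times n}$ symmetric positive semidefinite. A permutation matrix $P$ relabels it as $[PX,P\hat AP^{\top}]$. All sets $\Omega$ of graphs are assumed closed under relabelling. A function on $\Omega$ is *invariant* if relabelling does not change its value.

We write $\|\cdot\|$ for the Euclidean (Frobenius) norm of a vector, matrix or tensor. We write $\|\cdot\|_{\rm op}$ for the operator norm and $\|\cdot\|_{\rm row}$ for the largest norm of a row. Note that $\|\cdot\|_{\rm row}\le\|\cdot\|_{\rm op}$.

**Definition 1 (encoding).** An *encoding* of $[X,\hat A]$ is a matrix $Y=[X,Z]$ with $Z=U\Lambda^{1/2}$, where $\hat A=U\Lambda U^{\top}$ is any orthogonal diagonalization with eigenvalues in nondecreasing order. Its rows are $y_i=(x_i,z_i)$. The set of all encodings of graphs in $\Omega$ is $\mathcal E(\Omega)$, and
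$$\operatorname{dist}(Y,Y')=\min_P\|Y-PY'\|.$$

Thus $ZZ^{\top}=\hat A$ and $Z^{\top}Z$ is diagonal. Every choice of signs and eigenspace bases is included.

**Definition 2 (BoN).** A BoN network of *width* $m$ has a node map $\phi:\mathbb R^{d+n}\to\mathbb R^m$ and a decoder $\rho:\mathbb R^m\to\mathbb R$. It outputs $\rho(\Phi(Y))$, where $\Phi(Y)=\sum_i\phi(y_i)$.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. A function $f$ has modulus $\omega$ if $|f(u)-f(v)|\le\omega(\|u-v\|)$. Every continuous function on a compact set has a modulus.

## 4 Building stable universal networks without message passing

Section 4.1 describes the graphs we treat, and Section 4.2 states the main theorem. Section 4.3 removes the conditioning assumption, and Section 4.4 bounds the width from below.

### 4.1 Well-conditioned graphs

Let $\hat A^{\circ t}$ denote the entrywise $t$-th power of $\hat A$.

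**Definition 3.** For an integer $t\ge1$ and $a,b,R>0$, the class $\mathcal C(t,a,b,R)$ consists of the graphs with
$$\|X\|_{\rm row}\le R,\qquad 0\preceq\hat A\preceq bI,\qquad \hat A^{\circ t}\succeq aI.$$

Every compact set of graphs with positive definite matrices lies in such a class with $t=1$. Every bounded family of symmetric matrices satisfies the matrix conditions with $t=1$ after adding a multiple of $I$. This shift changes no eigenvector and loses no information.

For the usual graph matrices the parameters are absolute constants. Let $A$ be an adjacency matrix with degree matrix $D$. Put $N=D^{-1/2}AD^{-1/2}$, with zero rows at isolated nodes, so that $\|N\|_{\rm op}\le1$.

- For every graph with nonnegative weights, $\hat A=2I+N$ satisfies the conditions with $(t,a,b)=(1,1,3)$.
- For every simple graph with no component equal to a single edge, the unshifted matrix $\hat A=I+N$ satisfies them with $(t,a,b)=(2,\,1-2^{-1/2},\,2)$. Indeed, every edge has an endpoint of degree at least two, so $0\le N^{\circ2}\le N/\sqrt2$ entrywise. Hence $\|N^{\circ 2}\|_{\rm op}\le2^{-1/2}$, while $\hat A^{\circ2}=I+N^{\circ2}$.

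The matrix $I+N$ is the one used in the proofs of the UBoN paper. The self-loop normalization in its preliminaries is indefinite for the three-node path, so that matrix needs a shift before EASE is real.

### 4.2 Stable universal BoN

**Theorem 1.** *Fix $t,a,b,R$. There is a constant $C$, depending only on these four parameters, with the following property. Let $n\ge2$, $d\ge0$ and*
$$m>p:=n(n+d+1),\qquad K:=C^{m/(m-p)},\qquad \mathcal C:=\mathcal C(t,a,b,R).$$
*Then there is a node map $\phi$ of width $m$ such that:*

*(i) For all $Y,Y'\in\mathcal E(\mathcal C)$,*
$$K^{-1}\operatorname{dist}(Y,Y')\le\|\Phi(Y)-\Phi(Y')\|\le\operatorname{dist}(Y,Y').\tag{1}$$

*(ii) For every $\Omega\subseteq\mathcal C$ and every invariant $f:\Omega\to\mathbb R$ with modulus $\omega$, there is a decoder $\rho$ with modulus $s\mapsto\omega(Ks)$ such that*
$$f([X,\hat A])=\rho(\Phi(Y))$$
*for every $[X,\hat A]\in\Omega$ and every encoding $Y$ of it.*

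*The map $\phi$ can be taken to be a polynomial of degree $2t+1$. It can instead be taken to be a ReLU network with one hidden layer of at most $K(n+d)^{4t+3}$ units and a linear output layer.*

For $m=2p$ we have $K=C^2$. An error of size $\eta$ in the pooled vector then changes the prediction of an $L$-Lipschitz target by at most $C^2L\eta$, whatever the size of the graph. The pooled vector depends on the eigenbasis, but the prediction is exactly sign and basis invariant.

Approximating $\rho$ by an MLP on the compact set $\Phi(\mathcal E(\mathcal C))$ recovers Theorem 1 of the UBoN paper on these classes. The node MLP now depends on neither $f$ nor $\varepsilon$. The proof is in Appendix A.1.

Some assumption is needed for (1), by an argument of Amir et al. (2023). Let $d\ge1$, let the features vary freely in a ball, and suppose the first two rows of $\hat A$ are equal. Then $z_1=z_2=:z$. The upper bound in (1) makes $u\mapsto\phi(ue_1,z)$ Lipschitz, hence differentiable at some small $u\ne0$. Give the two nodes features $(u\pm h)e_1$, and give the other nodes zero features. As $h\to0$, this encoding is at distance at least $|h|$ from the one with $h=0$, while $\Phi$ changes by $o(h)$. So (1) fails. In particular, the exclusion of single-edge components for $I+N$ is necessary when $d\ge 1$.

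### 4.3 On singular graph matrices

Exact representation remains possible on the whole domain of the original theorem. The degree it requires is determined by the corank.

**Theorem 2.** *Let $n\ge3$, $0\le r\le n$ and $q=\min(n,r+3)$.*

*(i) Let $\phi$ list all monomials of degree at most $q$, and let $\Omega$ be a compact set of graphs with $\operatorname{rank}\hat A\ge n-r$. Every continuous invariant function on $\Omega$ equals $\rho\circ\Phi$ on all encodings, for some continuous $\rho$.*

*(ii) There are two graphs of rank at least $n-r$, with different values of $\min_i\hat A_{ii}$, that have encodings which no polynomial node map of degree less than $q$ separates, at any width.*

In particular, the degree three in Theorem 1 for $t=1$ cannot be lowered in general. The proof is in Appendix A.2.

### 4.4 On the necessary width

**Theorem 3.** *Let $a<b^t$. There is a Lipschitz invariant function $f:\mathcal C(t,a,b,R)\to[0,1]$ such that every BoN network with a continuous node map of width*
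$$m<(n-1)d+\tbinom n2$$
*has error at least $1/2$ on some encoding.*

The least universal width therefore lies between $(n-1)d+\binom n2$ and $nd+n^2+n+1$. The ratio of these bounds is at most $2+O(1/n)$, and it tends to $1$ when $n$ and $d/n$ tend to infinity. By Theorem 1, dimension-free stability costs only a further factor $1+\delta$. The proof is in Appendix A.3.

## 5 Conclusion

On well-conditioned spectral encodings, a single sum of about the size of the input retains the whole graph, and decoding it loses only a constant factor in regularity. Two questions remain open here. The coefficient of $n^2$ in the optimal width is located only between $1/2$ and $1$. We also bound the regularity of the decoder but not the cost of computing it. The results are theoretical, and we have not optimized the constants.

## A Proofs

### A.1 Proof of Theorem 1

Replace $X$ by $X/R$ and $Z$ by $Z/\sqrt b$. This changes distances by bounded factors and replaces $a$ by $a/b^t$. We may therefore assume $R=b=1$. Then $a\le1$, or else the class is empty. Since $m/(m-p)\ge1$, any constant factor in $K$ can be absorbed into $C$.

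For matrices $A_1,\dots,A_q$ with $n$ rows, let $a_{j,i}$ be the $i$-th row of $A_j$, and put
$$\tau(A_1,\dots,A_q)=\sum_{i=1}^n a_{1,i}\otimes\cdots\otimes a_{q,i}.$$
This expression is multilinear, so
$$\tau(A_1,\dots,A_q)-\tau(A'_1,\dots,A'_q)=\sum_{j=1}^q\tau(A'_1,\dots,A'_{j-1},A_j-A'_j,A_{j+1},\dots,A_q).\tag{2}$$

**Lemma 1.** *For $j\ne l$,*
$$\|\tau(A_1,\dots,A_q)\|\le\|A_j\|\,\|A_l\|_{\rm op}\prod_{h\ne j,l}\|A_h\|_{\rm row}.$$

*Proof.* Flattened along mode $l$, the tensor is $A_l^{\top}B$, where row $i$ of $B$ is $\bigotimes_{h\ne l}a_{h,i}$. Moreover $\|B\|\le\|A_j\|\prod_{h\ne j,l}\|A_h\|_{\rm row}$. ∎

For $y=(x,z)$ define
$$\psi(y)=\big(z^{\otimes2t},\ y\otimes z^{\otimes2t}\big),\qquad \Psi(Y)=\sum_i\psi(y_i).$$
We first show that these moments determine the rows stably.

**Lemma 2.** *For $Y,Y'\in\mathcal E(\mathcal C)$, we have $\|\Psi(Y)-\Psi(Y')\|\ge c_0\operatorname{dist}(Y,Y')$, where $c_0=a^2/3$.*

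*Proof.* Primes denote objects built from $Y'$. Let $F$ have rows $z_i^{\otimes t}$. Then $FF^{\top}=\hat A^{\circ t}\succeq aI$. Lemma 1, applied to a column vector and $t$ copies of $Z$, gives $\|F\|_{\rm op}\le1$. We have $\Psi(Y)=(S,T)$ with $S=F^{\top}F$ and $T=\tau(Y,F,F)$.

*Whitening.* Put $g(s)=\max(s,a)^{-1/2}$, $M=g(S)$ and $W=FM$. All $n$ singular values of $F$ are at least $\sqrt a$, so the rows $w_i$ of $W$ are orthonormal. Also $\|M\|_{\rm op}\le a^{-1/2}$.

For orthonormal eigenpairs $(\sigma_i,v_i)$ of $S$ and $(\sigma'_j,v'_j)$ of $S'$,
$$\|g(S)-g(S')\|^2=\sum_{i,j}\big(g(\sigma_i)-g(\sigma_j')\big)^2\langle v_i,v_j'\rangle^2.$$
The same identity holds with the identity function in place of $g$. Since $g$ is $\frac12a^{-3/2}$-Lipschitz, we get $\|M-M'\|\le\frac12a^{-3/2}\|S-S'\|$.

Let $\tilde T=\tau(Y,W,W)=(I\otimes M\otimes M)T$. Then
$$\tilde T-\tilde T'=(I\otimes M\otimes M)(T-T')+\tau\big(Y',F'(M-M'),F'M\big)+\tau\big(Y',F'M',F'(M-M')\big).$$
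Lemma 1 and $\|Y'\|_{\rm row}\le\sqrt2$ give
$$\|\tilde T-\tilde T'\|\le a^{-1}\|T-T'\|+\sqrt2\,a^{-2}\|S-S'\|\le\sqrt3\,a^{-2}\|\Psi(Y)-\Psi(Y')\|.\tag{3}$$

*Matching.* Let $B_{ij}=\langle w_i,w_j'\rangle^2$. By Bessel's inequality, the numbers $\alpha_i=1-\sum_jB_{ij}$ and $\beta_j=1-\sum_iB_{ij}$ are nonnegative. The two families have the same sum, which we call $\gamma$. By orthonormality,
$$\begin{aligned}\|\tilde T-\tilde T'\|^2&=\sum_i\|y_i\|^2+\sum_j\|y_j'\|^2-2\sum_{i,j}B_{ij}\langle y_i,y_j'\rangle\\&=\sum_{i,j}B_{ij}\|y_i-y'_j\|^2+\sum_i\alpha_i\|y_i\|^2+\sum_j\beta_j\|y'_j\|^2.\end{aligned}$$
The matrix $\bar B_{ij}=B_{ij}+\alpha_i\beta_j/\gamma$ is doubly stochastic; if $\gamma=0$, take $\bar B=B$. By Birkhoff's theorem it is a convex combination of permutation matrices. Using $\|y_i-y'_j\|^2\le2\|y_i\|^2+2\|y_j'\|^2$ on the added entries, we obtain
$$\operatorname{dist}(Y,Y')^2\le\sum_{i,j}\bar B_{ij}\|y_i-y'_j\|^2\le2\|\tilde T-\tilde T'\|^2.$$
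Combine this with (3) and $\sqrt6<3$. ∎

To compress $\Psi$, we count the directions of its differences. We use the following bound on the zeroth Betti number.

**Theorem 4 (Basu et al., 2005).** *Let $V\subseteq\mathbb R^{k}$ be a real algebraic set of dimension at most $p$, defined by polynomials of degree at most $\Delta$. Any $s$ polynomials of degree at most $\Delta$ realize at most $\Delta(2\Delta-1)^{k-1}\sum_{j\le p}\binom sj4^j$ sign vectors in $\{-1,0,1\}^s$ on $V$.*

Let $\mathcal T$ be the set of triples $(Z,Z',H)$ with $Z,Z'\in\mathbb R^{n\times n}$ and $H=[H_X,H_Z]\in\mathbb R^{n\times(d+n)}$ such that:

- $Z^{\top}Z$ and $Z'^{\top}Z'$ are diagonal, and $\|Z\|_{\rm op},\|Z'\|_{\rm op}\le1$;
- $\|H\|=1$, and $H_Z=\sigma(Z-Z')$ for some $\sigma\in\mathbb R$.

**Lemma 3.** *There is an absolute constant $C_0\ge1$ such that, for $0<\epsilon\le1$, the set $\mathcal T$ can be partitioned into at most $(C_0/\epsilon)^p$ classes with the following property. Within a class, $Z$ and $Z'$ each vary by at most $\epsilon$ in operator norm, and $H$ varies by at most $\epsilon$ in Frobenius norm.*

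*Proof.* A triple has $k=3n^2+nd$ coordinates, and $p\le k\le3p$. Drop the two norm inequalities and include $\sigma$ as a coordinate. This gives an algebraic set $V\subseteq\mathbb R^{k+1}$ defined by quadratic equations.

A square matrix with orthogonal columns is an orthogonal matrix times a diagonal one. So $(Z,Z')$ ranges over a set of dimension at most $n(n+1)$. For fixed $(Z,Z')$, the pairs $(H_X,\sigma)$ form an algebraic subset of $\mathbb R^{nd+1}$ that misses the origin, and so has dimension at most $nd$. These data determine $H_Z$. Hence $\dim V\le p$.

Multiply $Z$ and $Z'$ by $\sqrt n$, and $H$ by $\sqrt{n(n+d)}$. Then $\mathcal T$ lies in the ball of radius $\sqrt k$ in $\mathbb R^k$, whose volume is at most $(2\pi e)^{k/2}$. The unit lattice cubes that meet this ball lie in the ball of twice the radius, so there are at most $9^k$ of them.

Let $\ell=\lceil1/\epsilon\rceil$, and cut each cube by $\ell$ equally spaced hyperplanes in each of the $k$ directions. By Theorem 4, these hyperplanes realize at most
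$$2\cdot3^k(4ek\ell/p)^p\le2\cdot3^k(24e/\epsilon)^p$$
sign vectors on the rescaled $V$. Points with the same cube and sign vector differ by at most $\epsilon$ in each of the $k$ coordinates. In the original scale, $H$ then varies by at most $\epsilon$, and $Z,Z'$ by at most $\epsilon\sqrt n$, all in Frobenius norm.

It remains to pass to the operator norm. Let $B_F$ and $B_{\rm op}$ be the two unit balls in $\mathbb R^{n\times n}$. A standard Gaussian matrix has expected operator norm at most $2\sqrt n$, so it lies in $4\sqrt nB_{\rm op}$ with probability at least $1/2$. Its density is at most $(2\pi)^{-n^2/2}$. Therefore
$$\operatorname{vol}(B_{\rm op})\ge(4\sqrt n)^{-n^2},\qquad\text{while}\qquad\operatorname{vol}(\sqrt nB_F)\le(2\pi e/n)^{n^2/2}.$$
Since $B_{\rm op}\subseteq\sqrt nB_F$, a subset of $\sqrt nB_F$ that is $\frac12$-separated in operator norm has at most
$$5^{n^2}\operatorname{vol}(\sqrt nB_F)/\operatorname{vol}(B_{\rm op})\le83^{n^2}$$
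points. Thus a Frobenius ball of radius $\epsilon\sqrt n$ splits into at most $83^{n^2}$ sets of operator diameter at most $\epsilon$. Refining each class in both $Z$ and $Z'$ multiplies the count by at most $83^{2p}$. ∎

The map $\psi$ takes values in
$$\mathcal H=(\mathbb R^n)^{\otimes2t}\ \oplus\ (\mathbb R^n)^{\otimes(2t+1)}\ \oplus\ \big(\mathbb R^d\otimes(\mathbb R^n)^{\otimes2t}\big).$$
Call an element of one summand an *atom* if it equals $\tau(A_1,\dots,A_q)$ with every factor of norm at most one, measured as follows. One distinguished factor is measured in the Frobenius norm. Every other factor is measured in the operator norm if it occupies a structural slot $\mathbb R^n$, and in the row norm if it occupies the feature slot $\mathbb R^d$. Each summand has at least two structural slots, so atoms have norm at most one by Lemma 1.

**Lemma 4.** *Let $m>p$, and let $G:\mathcal H\to\mathbb R^m$ have independent $N(0,1/m)$ entries. There is $C_1=C_1(t)\ge 1$ such that, with probability at least $3/4$, every atom $\xi$ satisfies $\|G\xi\|\le C_1$.*

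*Proof.* There are $6t+2$ choices of summand and distinguished slot. Fix one, with $q\le2t+1$ factors. The unit ball of each factor has dimension at most $p$, so it has a $\frac1{2q}$-net in its own norm with at most $(1+4q)^p$ points.

Let $\mu$ be the supremum of $\|G\xi\|$ over atoms of this type, and let $\mu_0$ be the maximum over atoms whose factors lie in the nets. By (2), $\mu\le\mu_0+\mu/2$, so $\mu\le2\mu_0$.

For a fixed atom, Gaussian concentration gives $\Pr(\|G\xi\|>1+u)\le e^{-mu^2/2}$. There are at most $(6t+2)(8t+5)^{(2t+1)p}$ net atoms in all. Since $m>p$, a union bound with $u$ large in terms of $t$ finishes the proof. ∎

We now prove Theorem 1.

*Proof.* **Step 1: normalized differences.** Fix $\epsilon\in(0,1)$, to be chosen below, and write $Y_\epsilon=[\epsilon X,Z]$. If $Y\in\mathcal E(\mathcal C)$, then $Y_\epsilon\in\mathcal E(\mathcal C)$. Moreover
$$\epsilon\operatorname{dist}(Y,Y')\le\operatorname{dist}(Y_\epsilon,Y'_\epsilon)\le\operatorname{dist}(Y,Y').\tag{4}$$
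Consider a pair with $s=\operatorname{dist}(Y_\epsilon,Y'_\epsilon)>0$. Permute the rows of $Y'$ so that $s=\|Y_\epsilon-Y'_\epsilon\|$, and set
$$H=\frac{Y_\epsilon-Y'_\epsilon}{s},\qquad v=\frac{\Psi(Y_\epsilon)-\Psi(Y'_\epsilon)}{s}.$$
Then $(Z,Z',H)\in\mathcal T$, and $\|v\|\ge c_0$ by Lemma 2.

By (2), $v$ is a sum of $6t+2$ atoms, each with distinguished factor $H_X$ or $H_Z$. Of these, $2t$ contain the factor $\epsilon X'$, and each of them is $\epsilon$ times an atom. The other $4t+2$ depend only on $(Z,Z',H)$.

Suppose that $v$ and $\bar v$ come from pairs whose triples lie in the same class of Lemma 3. Applying (2) again shows that $v-\bar v$ is $\epsilon$ times a sum of at most $4t+(4t+2)(2t+1)$ atoms. On the event of Lemma 4 we therefore have
$$\|Gv\|\le(6t+2)C_1,\qquad\|G(v-\bar v)\|\le C_2\epsilon,\tag{5}$$
where $C_2=\big(4t+(4t+2)(2t+1)\big)C_1$.

**Step 2: compression.** Before drawing $G$, choose one vector $\bar v$ for each class that arises from a pair. The Chernoff bound for a chi-square variable gives $\Pr(\|G\bar v\|\le u\|\bar v\|)\le(\sqrt e\,u)^m$. So the probability that some chosen $\bar v$ has $\|G\bar v\|\le2C_2\epsilon$ is at most
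$$(C_0/\epsilon)^p\big(2\sqrt e\,C_2\epsilon/c_0\big)^m\le C_3^m\epsilon^{m-p},\qquad C_3=2\sqrt e\,C_0C_2/c_0.$$
Take $\epsilon=(2C_3)^{-m/(m-p)}$, so that this bound equals $2^{-m}$. Then some $G$ satisfies the conclusion of Lemma 4 and has $\|G\bar v\|>2C_2\epsilon$ for every chosen $\bar v$. By (5), $\|Gv\|\ge C_2\epsilon$ for every pair. Define
$$\phi(x,z)=\frac{G\,\psi(\epsilon x,z)}{(6t+2)C_1}.$$
Since $C_2\ge(6t+2)C_1$, this lower bound together with (4) and (5) gives (1) with the constant $K_0=\epsilon^{-2}$. This proves (i) for a polynomial of degree $2t+1$.

**Step 3: a ReLU node map.** All rows lie in the cube $[-1,1]^{d+n}$. The map $\phi$ is a sum of at most $2(n+d)^{2t+1}$ monomials of degree $q\in\{2t,2t+1\}$. Their vector coefficients have norm at most one, because every coordinate vector of $\mathcal H$ is an atom. Expand each monomial by the polarization identity
$$u_1\cdots u_q=\frac1{2^qq!}\sum_{s\in\{\pm1\}^q}s_1\cdots s_q\,(s_1u_1+\dots+s_qu_q)^q.$$
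Replace $u\mapsto u^q$ on $[-q,q]$ by its piecewise linear interpolant on $J$ equal intervals. The interpolant is a constant plus a combination of $J$ ReLUs, and its error has Lipschitz constant $O_t(1/J)$.

We obtain a one-hidden-layer network $\tilde\phi$ such that $\phi-\tilde\phi$ has Lipschitz constant at most $C_4(n+d)^{2t+1}/J$ on the cube, with $C_4=C_4(t)$. By Cauchy–Schwarz, $\Phi-\tilde\Phi$ has Lipschitz constant at most $\sqrt n$ times this with respect to $\operatorname{dist}$. For
$$J=\big\lceil2C_4K_0\sqrt n\,(n+d)^{2t+1}\big\rceil$$
that constant is at most $1/(2K_0)$. Hence $\frac23\tilde\phi$ satisfies (1) with the constant $3K_0$. It has $O_t\big(K_0(n+d)^{4t+3}\big)$ hidden units.

**Step 4: the decoder.** Take either node map, and write $f(Y)$ for $f([X,ZZ^{\top}])$. We have $\|ZZ^{\top}-Z'Z'^{\top}\|\le2\|Z-Z'\|$. By invariance, for $Y,Y'\in\mathcal E(\Omega)$,
$$|f(Y)-f(Y')|\le\omega\big(2\operatorname{dist}(Y,Y')\big)\le\omega\big(6K_0\|\Phi(Y)-\Phi(Y')\|\big).$$
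Following McShane (1934), set
$$\rho(h)=\inf_{Y\in\mathcal E(\Omega)}\Big\{f(Y)+\omega\big(6K_0\|h-\Phi(Y)\|\big)\Big\}.$$
The preceding inequality gives $\rho(\Phi(Y))=f(Y)$. Since $\omega$ is nondecreasing and subadditive, $\rho$ is finite and has modulus $s\mapsto\omega(6K_0s)$. Choosing $C$ large enough to absorb the constant factors completes the proof. ∎

### A.2 Proof of Theorem 2

A finite family of nonzero vectors *splits* if it has a partition into two nonempty parts whose spans intersect only in zero.

**Theorem 5 (Lovitz & Petrov, 2023, splitting theorem).** *Let $q\ge2$, and consider a finite family of at least two nonzero product tensors $v_{i,1}\otimes\dots\otimes v_{i,q}$. Put $d_j=\dim\operatorname{span}_i\{v_{i,j}\}$. If the span of the family has dimension at most $\sum_j(d_j-1)$, then the family splits.*

We also need a classical fact.

**Lemma 5.** *Two multisets of $\mu$ vectors are equal if every polynomial of degree at most $\mu$ has the same sum on both.*

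*Proof.* Choose a linear functional that is injective on their union. Its first $\mu$ power sums agree on the two multisets. By Newton's identities, its multisets of values agree. ∎

We now prove Theorem 2.

*Proof.* (i) We claim that $\Phi(Y)=\Phi(Y')$ forces $Y$ and $Y'$ to have the same multiset of rows. For $q=n$ this is Lemma 5, so let $q=r+3$.

Let $\nu(y)$ be the multiplicity of $y$ as a row of $Y$ minus its multiplicity as a row of $Y'$, and suppose $\nu\ne0$. With $\hat y=(1,y)$, we have $\sum_y\nu(y)\hat y^{\otimes q}=0$. Choose a minimal nonempty subset $E$ of the support of $\nu$ with
$$\sum_{y\in E}\nu(y)\,\hat y^{\otimes q}=0.\tag{6}$$
Then $|E|\ge2$. By minimality, the tensors in (6) do not split. Put $k=\dim\operatorname{span}\{\hat y:y\in E\}\ge2$. The tensors are linearly dependent, so Theorem 5 gives
$$|E|-1\ge q(k-1)+1.$$

By (6), the positive and negative parts of $\nu$ on $E$ have the same moments up to degree $q$. In particular they have the same mass $\mu$, and $|E|\le2\mu$. The positive part consists of $\mu$ rows of $Y$. These rows span a space of dimension at most $k$. The dimension is also at least $\mu-r$, because $\operatorname{rank}Y\ge n-r$. Thus $\mu\le k+r$, and
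$$q(k-1)+2\le2k+2r,\qquad\text{that is,}\qquad(r+1)(k-1)\le2r.$$
This forces $k=2$, so $\mu\le r+2<q$. By Lemma 5 the positive and negative parts coincide, which is a contradiction. This proves the claim.

Every invariant function is therefore constant on the fibres of $\Phi$. The set $\mathcal E(\Omega)$ is compact, so $\Phi$ is a quotient map onto its image. A continuous invariant function thus factors continuously through this image. Tietze's theorem extends the factor to the required $\rho$.

(ii) For $\theta\in\mathbb R$ and $1\le j\le q$, put $\theta_j=\theta+2\pi j/q$ and
$$z_j=q^{-1/2}\big(\sqrt2\cos\theta_j,\ 2\sin\theta_j,\ \sqrt3\big).$$
Since $q\ge3$, the three columns are orthogonal, with squared norms $1,2,3$. Prepend $q-3$ zero columns, take the direct sum with $2I_{n-q}$, and set $X=0$. The result is an encoding of a graph of rank $n-q+3\ge n-r$.

A polynomial of degree less than $q$ in row $j\le q$ is a trigonometric polynomial of degree less than $q$ in $\theta_j$. Its sum over $j$ does not depend on $\theta$, and neither do the other rows. On the other hand,
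$$\min_i\hat A_{ii}=\min_{j\le q}\frac{6-\cos2\theta_j}{q}.$$
This equals $5/q$ at $\theta=0$ and is larger at $\theta=\pi/(2q)$. ∎

### A.3 Proof of Theorem 3

We use the labelled Borsuk–Ulam argument of Syed et al. (2026). The rows of an encoding cannot be varied independently, so we place the label on an isolated node.

*Proof.* Let $k=(n-1)d+\binom n2$. This is the dimension of the space of pairs consisting of a feature matrix and a symmetric matrix on $n-1$ nodes. Let $\mathbb S^{k-1}$ be the unit sphere of that space. Choose
$$a^{1/t}<c_1<\dots<c_{n-1}<\ell_0<\dots<\ell_k<b.$$
For $u\in\mathbb S^{k-1}$, put $\Gamma(u)=[0,\operatorname{diag}(c_1,\dots,c_{n-1})]+\eta u$. Let $\Gamma_j(u)$ be $\Gamma(u)$ together with an isolated node that has zero features and diagonal entry $\ell_j$. For small $\eta>0$, the following hold.

- Every $\Gamma_j(u)$ lies in $\mathcal C(t,a,b,R)$.
- Its diagonal is strictly increasing, so distinct pairs $(j,u)$ give graphs that are not relabellings of each other.
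- The spectrum of $\Gamma(u)$ is simple and lies below $\ell_0$. Its eigenvectors can be chosen near the coordinate vectors, continuously in $u$.

Hence $\Gamma_j(u)$ has an encoding whose first $n-1$ rows are continuous in $u$ and independent of $j$, and whose last row is $(0,\sqrt{\ell_j}\,e_n)$. Its pooled vector is
$$h(u)+\phi\big(0,\sqrt{\ell_j}\,e_n\big)$$
for a continuous map $h:\mathbb S^{k-1}\to\mathbb R^m$.

Cover the sphere by closed sets $F_0,\dots,F_k$, none of which contains an antipodal pair. The radial projections of the facets of a centred regular simplex will do. Let $E_\pm$ consist of all relabellings of the graphs $\Gamma_j(\pm u)$ with $0\le j\le k$ and $u\in F_j$. These two sets are compact and disjoint. If $D_\pm$ denotes the Frobenius distance to $E_\pm$, then
$$f=\frac{D_-}{D_-+D_+}$$
is Lipschitz and invariant. It equals $1$ on $E_+$ and $0$ on $E_-$.

If $m<k$, the Borsuk–Ulam theorem gives $u$ with $h(u)=h(-u)$. Choose $j$ with $u\in F_j$. The network has the same output on the chosen encodings of $\Gamma_j(u)\in E_+$ and $\Gamma_j(-u)\in E_-$. Its error on one of them is therefore at least $1/2$. ∎
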